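\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{De}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{expl}{Example}[section]
\newtheorem{assp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\WW}{\mathbb{W}_2}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{State-only delay feedback for McKean--Vlasov SDEs with common noise: reading the conditional law from the volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What does a controller lose when it sees its own state with lag $\tau$ but does not see the conditional law? We study this question for McKean--Vlasov equations with common noise and Lipschitz coefficients. The controller may remember the exact path of the state and toss private coins. Suppose that the total volatility depends on the law in a differentiable, non-oscillating way. We prove that rare fast pulses, of arbitrarily small mean-square displacement, let every particle recover the whole conditional law, one lag late. With these pulses, feedback that uses the law with lag $2\tau$ can be run from the state alone. Neither pulses nor extra lag are needed if the common noise is additive and the idiosyncratic volatility is isotropic, smooth, positive and sensitive to all translations of the law. For a scalar family with volatility analytic in the mean and variance, the least lag at which the law can be known is exactly $\tau$, $2\tau$ or $\infty$, so the factor two is sharp. For linear equations whose noise depends on every direction of the mean, we find the exact range of lags that allow state-only stabilization.
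\end{abstract}

\section{Introduction}
When the particles of a large mean-field system share a source of randomness $W^0$, a typical particle follows a McKean--Vlasov stochastic differential equation (MV-SDE) with common noise. Its coefficients depend on the conditional law $\mu(t)=\mathcal L^1(X(t))$ of the state given $W^0$. We refer to \cite{CD} for the basic theory and consider the controlled equation
\begin{equation}\label{sys}
\mathrm dX(t)=\big(f(X(t),\mu(t))+u(t)\big)\dd t+g(X(t),\mu(t))\dd W_t+g^0(X(t),\mu(t))\dd W^0_t .
\end{equation}

Feedback for such equations usually involves both the state and the law. See \cite{LSZ} for optimal control and \cite{WHGY} for stabilization without common noise. Chen, Li and Yuan \cite{CLY} took a response lag $\tau$ into account and left the law out, which makes the controller easier to implement. They showed that $u(t)=-\alpha X(t-\tau)$ yields mean-square boundedness and exponential stability for large $\alpha$ and small $\tau$. With common noise, however, the law is random and cannot be computed in advance. It is therefore natural to ask what is lost by leaving it out.

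Our aim is to show that, when the volatility depends suitably on the law, at most one further lag is lost. A particle reads its volatility exactly from its quadratic variation, so the population has a noiseless channel on which it can take a poll. One lag passes before the particles can answer, and a second before they hear the result. The contributions are the following.
\begin{itemize}
\item Under Assumptions \ref{A1} and \ref{A2}, a small polling signal makes $\mu(t-2\tau)$ available to a state-only controller at time $t$ (Theorem \ref{Tpoll}). The dimension is arbitrary, and both noises may be multiplicative, degenerate and strong. Boundedness and exponential decay then pass from Lipschitz measure-dependent feedback to state-only feedback (Theorem \ref{Tnl}).
\item For additive common noise and smooth positive isotropic volatility satisfying \eqref{type}, one particle generates the filtration of both noises. Every delayed control is then state-only as it stands (Theorem \ref{Tpass}).
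\item For the scalar family \eqref{ex}, we determine the least lag at which the law can be known and its effect on the optimal mean-square bound (Theorems \ref{Ttri} and \ref{Tbd}).
\item For linear equations whose noise depends on every direction of the mean, we find the exact state-only delay margin (Theorem \ref{Tlin}). In the example of \cite{CLY} it is $\frac18\log3\approx0.137$. The lag certified there, for a memoryless controller, is about $5.7\times10^{-4}$.
\end{itemize}

Several ingredients are classical. Quadratic variation is used as an exact observation in filtering \cite{CKX}, and iterated brackets are used to identify filtrations in \cite{Yor}. Rank conditions for observability go back to \cite{HK}, and signalling through small changes of the control to \cite{Bis,SA}. The convolution identity in the proof of Theorem \ref{Tpoll} is the cross-relation of blind channel identification \cite{XLTK}. Predictor feedback is also well known \cite{Art,CGMP}, and we claim no novelty for the full-information calculations. Recent work on decentralized mean-field control \cite{BK} treats a common hidden state seen through noisy channels in discrete time. To our knowledge, the recovery of the conditional law and the lag that it requires have not been studied.

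Section 2 fixes the setting. Section 3 proves the recovery theorems. Section 4 treats sharpness and boundedness. Section 5 treats stabilization and the example of \cite{CLY}. Section 6 concludes.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean or trace norm, $A'$ for the transpose and $\preceq$ for the order of symmetric matrices. The space $\mathcal P_2$ of probability measures on $\R^d$ with finite second moment carries the Wasserstein distance $\WW$. The translate of a measure $\mu$ by $y$ is $T_y\mu$.

Let $(\Omega^0,\PP^0)$ be the canonical space of the $d$-dimensional Brownian motion $W^0$, with elements $w$. Let $(\Omega^1,\PP^1)$ be the canonical space of three independent objects: a square-integrable $X(0)$, a $d$-dimensional Brownian motion $W$, and a sequence $\xi=(\xi_n)$ of independent uniform variables on $[0,1]$, the private coins. We work on the completed product. Write $\E^1$ and $\mathcal L^1$ for expectation and law under $\PP^1$, and put $m(t)=\E^1X(t)$ and $\|\cdot\|_2=(\E|\cdot|^2)^{1/2}$. We use the completed $\sigma$-algebras
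\[
\F_t=\sigma(X(0),\xi,W_s,W^0_s:s\le t),\qquad \F^X_t=\sigma(\xi,X(s):s\le t).
\]
For $t<0$, each of $X(t),\mu(t),\F_t,\F^X_t$ takes its value at $0$. The lag $\tau>0$ is fixed.

\begin{assp}\label{A1}\rm
The functions $f,g,g^0$ are Lipschitz on $\R^d\times\mathcal P_2$.
\end{assp}

\begin{De}\rm
A control $u$ is \emph{admissible} if, for all $t\geq0$, $\|\int_0^t|u|\dd s\|_2<\infty$ and $U(t)=\int_0^tu\dd s$ is $\F_{t-\tau}$-measurable. It is \emph{state-only} if, in addition, $U(t)$ is $\F^X_{t-\tau}$-measurable, where $X$ solves \eqref{sys}. A \emph{feedback} $\kappa(t)$ is a Borel function of $t$ and $(X(s),\mu(s))_{s\le t-\tau}$ which grows at most linearly in $\sup_s(|X(s)|+\WW(\mu(s),\delta_0))$, locally uniformly in $t$.
\end{De}

For admissible $u$, the usual contraction argument \cite[Vol.~II, Proposition 2.8]{CD} applies, because $U$ cancels in differences. It gives a unique solution with $\E\sup_{s\le t}|X(s)|^2<\infty$, and $\mu$ is continuous in $\WW$. Closed loops are solved successively on intervals of length $\tau$, as in \cite[Theorem 3.1]{CLY}.

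\begin{De}\rm
Let $F:\R^d\times\mathcal P_2\to\R$ be Lipschitz on bounded sets. For a given control, $F$ is \emph{observed} if $F(X(t),\mu(t))$ is $\F^X_t$-measurable for all $t$. A \emph{functional derivative} of $F$ is a continuous function $\varphi(x,\mu,z)$ such that
\[
F(x,\nu)-F(x,\mu)=\int_0^1\!\!\int\varphi(x,(1-r)\mu+r\nu,z)(\nu-\mu)(\mathrm dz)\dd r,
\]
and $|\varphi|\le C(1+|z|^2)$ uniformly on bounded sets of $(x,\mu)$.
\end{De}

Covariations are limits in probability of sums of products of increments. Hence the total volatility
\[
F_0=|g|^2+|g^0|^2,
\]
being the left derivative of $\operatorname{tr}\langle X\rangle_t$, is observed for every admissible control.

\begin{De}\rm
Put $(\varphi\star\lambda)(y)=\int\varphi(y+z)\lambda(\mathrm dz)$. A continuous function $\varphi$ on $\R^d$ of at most quadratic growth is \emph{non-oscillating} if the following holds: whenever $\lambda$ is a finite signed measure with finite second moment and $\varphi\star\lambda$ is constant, $\lambda(\R^d)=0$.
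\end{De}

A nonconstant polynomial of degree at most two is non-oscillating, since its leading part gets multiplied by $\lambda(\R^d)$. So is a nonzero function of exponential decay: then $\varphi\star\lambda=0$, and the Fourier transform of $\varphi$ is nonzero almost everywhere. Constants and trigonometric polynomials are excluded.

\begin{lem}\label{fact}
Let $O$ and $V$ be random variables with values in Polish spaces. Suppose that, on a set of probability one, $O(\omega)=O(\tilde\omega)$ implies $V(\omega)=V(\tilde\omega)$. Then $V$ is measurable for the completion of $\sigma(O)$.
\end{lem}
{\bf Proof.} Shrink the set so that it is Borel and both maps are Borel on it. For a Borel set $B$, the images under $O$ of $\{V\in B\}$ and $\{V\notin B\}$ are disjoint analytic sets. Such sets are separated by a Borel set \cite[Theorem 14.7]{Ke}. \qed

\section{The polling signal and the recovery of the law}
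\begin{assp}\label{A2}\rm
$F_0$ has a functional derivative $\varphi$ such that $\varphi(x,\mu,\cdot)$ is non-oscillating for every $(x,\mu)$.
\end{assp}
For example, this holds if $g^0$ does not depend on $\mu$ and $g=\sigma I$, where
\begin{equation}\label{examples}
\sigma=\WW(\mu,\delta_0)\qquad\text{or}\qquad\sigma=1+\eta\int e^{-|x-z|^2}\mu(\mathrm dz),\quad\eta>0 .
\end{equation}

Let $\Psi$ be a countable set of continuous functions $\R^d\to[0,1]$ that contains $1$ and separates probability measures. Let $(t_n,y_n,\psi_n)_{n\ge1}$ take every value in $(\mathbb Q\cap(0,\infty))\times\mathbb Q^d\times\Psi$ infinitely often, with $t_n+|y_n|\le n$. Choose $\varepsilon_1\in(0,1/2]$, and put $\varepsilon_{n+1}=\varepsilon_n^5$ and $h_n=\varepsilon_n^4$. The \emph{polling signal} is
\[
\pi(t)=\sum_{n\ge1}\mathbf 1_{\mathcal E_n}\frac{y_n}{h_n}\mathbf 1_{[t_n,t_n+h_n]}(t),\qquad
\mathcal E_n=\{\xi_n\le\varepsilon_n\psi_n(X(t_n-\tau))\}.
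\]
Thus a particle moves quickly by $y_n$ with a small probability that encodes its old position. The signal is state-only and does not depend on the coefficients. Moreover,
\begin{equation}\label{small}
\PP(\pi\not\equiv0)\le2\varepsilon_1,\qquad\Big\|\int_t^\infty|\pi|\dd s\Big\|_2\le\sum_{n\ge t-1}n\sqrt{\varepsilon_n}.
\end{equation}
The last sum tends to $0$ with $\varepsilon_1$ and decays faster than every exponential in $t$.

For $\psi\in\Psi$, define the measure $\mu^\psi(t)(\mathrm dz)=\E^1[\psi(X(t-\tau));X(t)\in\mathrm dz]$. Its total mass is $\int\psi\dd\mu(t-\tau)$.

\begin{lem}\label{resp}
Let Assumption \ref{A1} hold and let $u=\kappa+\pi$ for a feedback $\kappa$. Let $F$ be observed, with functional derivative $\varphi$. For rational $t>0$, $\psi\in\Psi$ and $y\in\R^d$, the variable
\[
R^F_\psi(t,y)=\int\big[\varphi(X(t),\mu(t),z+y)-\varphi(X(t),\mu(t),z)\big]\mu^\psi(t)(\mathrm dz)
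\]
is $\F^X_s$-measurable for every $s>t$.
\end{lem}
{\bf Proof.} By continuity we may take $y\in\mathbb Q^d$. Let $n\to\infty$ along the indices with $(t_n,y_n,\psi_n)=(t,y,\psi)$, and put
\[
\Delta_n=X(t+h_n)-X(t)-y\mathbf 1_{\mathcal E_n}.
\]
The terms $f,\kappa,g,g^0$ contribute $O(\sqrt{h_n})$ to $\|\Delta_n\|_2$. The pulses of index $j<n$ contribute at most $n^2h_n/h_{n-1}=n^2\varepsilon_n^{16/5}$. Those of index $j>n$ contribute at most $\sum_{j>n}j\sqrt{\varepsilon_j}=O(n\varepsilon_n^{5/2})$. Hence $\|\Delta_n\|_2=O(\varepsilon_n^2)$ and $\sum_n\varepsilon_n^{-2}\E|\Delta_n|^2<\infty$. Also, almost surely only finitely many $\mathcal E_n$ occur. With $\nu_n=\mathcal L^1(X(t)+y\mathbf 1_{\mathcal E_n})$, we obtain
\begin{equation}\label{oeps}
|X(t+h_n)-X(t)|+\WW(\mu(t+h_n),\nu_n)=o(\varepsilon_n)\quad\text{a.s.}
\end{equation}

The equation on $[0,t]$ involves only the coins $\xi_j$ with $t_j<t$. So $\xi_n$ is independent of $X|_{[0,t]}$ under $\PP^1$, and
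\[
\nu_n=\mu(t)+\varepsilon_n\big(T_y\mu^\psi(t)-\mu^\psi(t)\big).
\]
By \eqref{oeps}, the local Lipschitz property of $F$ and dominated convergence,
\[
\varepsilon_n^{-1}\big[F(X(t+h_n),\mu(t+h_n))-F(X(t),\mu(t))\big]\longrightarrow R^F_\psi(t,y)\quad\text{a.s.}
\]
The left side is $\F^X_s$-measurable for large $n$. \qed

The response $R^F_\psi$ blurs the answers in two unknown ways. The function $\varphi$ depends on the current law, and the respondents have moved since time $t-\tau$. Comparing the question $\psi$ with the question $1$ removes both effects.

\begin{thm}\label{Tpoll}
Let Assumptions \ref{A1} and \ref{A2} hold and let $u=\kappa+\pi$ for a feedback $\kappa$. Then $\mu(t-\tau)$ is $\F^X_t$-measurable for all $t$. In particular, $u$ is state-only if $\kappa(t)$ uses the law only up to time $t-2\tau$.

The same holds without Assumption \ref{A2} if there is a countable family $\mathcal O$ of observed functions with functional derivatives, at least one of which is non-oscillating at each $(x,\mu)$.
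\end{thm}
{\bf Proof.} Assumption \ref{A2} is the case $\mathcal O=\{F_0\}$. Fix a rational $t>0$. Consider two outcomes $\omega,\tilde\omega$ that give the same values to all $R^F_\psi(t,y)$ with $F\in\mathcal O$, $\psi\in\Psi$ and $y\in\mathbb Q^d$. By continuity the values agree for all $y\in\R^d$.

Choose $F$ so that $\varphi=\varphi(X(t),\mu(t),\cdot)$ is non-oscillating at $\omega$. Mark the objects at $\tilde\omega$ by a tilde, omit $t$, and write $\equiv$ for equality up to an additive constant. Then
\[
\varphi\star\mu^\psi\equiv\tilde\varphi\star\tilde\mu^\psi,\qquad\varphi\star\mu\equiv\tilde\varphi\star\tilde\mu .
\]
Since $(\varphi\star\lambda_1)\star\lambda_2=\varphi\star(\lambda_1*\lambda_2)$, it follows that
\[
\varphi\star(\mu^\psi*\tilde\mu)\equiv\tilde\varphi\star(\tilde\mu^\psi*\tilde\mu)\equiv\varphi\star(\mu*\tilde\mu^\psi).
\]
Therefore $\mu^\psi*\tilde\mu-\mu*\tilde\mu^\psi$ has mass zero, so $\mu^\psi$ and $\tilde\mu^\psi$ have equal mass. This holds for all $\psi\in\Psi$, and thus $\mu(t-\tau)=\tilde\mu(t-\tau)$.

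By Lemmas \ref{fact} and \ref{resp}, $\mu(t-\tau)$ is $\F^X_s$-measurable for $s>t$. Let $t\uparrow s$ through the rationals, and recall that $\mu(0)$ is deterministic. \qed

We next give conditions under which the extra lag disappears. Write $\partial F$ for the gradient in $x$, and $DF(x,\mu)$ for the gradient of $y\mapsto F(x,T_y\mu)$ at $y=0$.

\begin{lem}\label{track}
Let Assumption \ref{A1} hold, let $g^0=I$, and let $u$ be admissible. Let $\mathcal O$ be a countable family of observed functions with continuous $DF$. Suppose that $\{DF(x,\mu):F\in\mathcal O\}$ spans $\R^d$ for every $(x,\mu)$. Then $W^0$ and $\mu$ are adapted to $(\F^X_t)$.
\end{lem}
{\bf Proof.} For $w$ in a set of full $\PP^0$-measure, $Y=X-w$ solves under $\PP^1$
\[
Y(t)=X(0)+U(t)+\int_0^tf(Y+w,\mu)\dd s+\int_0^tg(Y+w,\mu)\dd W_s ,
\]
where $\mu(t)=T_{w_t}\nu_t$ and $\nu_t=\mathcal L^1(Y(t))$. We may also require that, for rational $t$, $U(t)$ equals $\PP^1$-a.s.\ a fixed Borel function of $\omega^1$ and $w|_{[0,(t-\tau)^+]}$. If two such paths $w,\tilde w$ agree on $[0,s]$, their controls therefore agree on $[0,s+\tau]$. The Gronwall inequality gives
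\begin{equation}\label{gr}
\WW^2(\nu_t,\tilde\nu_t)\le\E^1|Y(t)-\tilde Y(t)|^2\le C\int_s^t|w_r-\tilde w_r|^2\dd r,\qquad s\le t\le s+\tau .
\end{equation}

Suppose that two outcomes give the same path $x$ of $X$ on $[0,T]$, and the same paths $F(X,\mu)$ for all $F\in\mathcal O$. Let $s\le T$ be maximal such that $w=\tilde w$ on $[0,s]$, and suppose $s<T$. Choose $\mathbf F=(F_1,\dots,F_d)$ in $\mathcal O$ with $D\mathbf F(x_s,\mu(s))$ invertible. By continuity of $D\mathbf F$, there is $c>0$ such that, for $t$ slightly larger than $s$,
\begin{align*}
c|w_t-\tilde w_t|&\le|\mathbf F(x_t,T_{w_t}\nu_t)-\mathbf F(x_t,T_{\tilde w_t}\nu_t)|\\
&=|\mathbf F(x_t,T_{\tilde w_t}\tilde\nu_t)-\mathbf F(x_t,T_{\tilde w_t}\nu_t)|\le C\,\WW(\nu_t,\tilde\nu_t).
\end{align*}
Together with \eqref{gr} and the Gronwall inequality, this contradicts the maximality of $s$. Hence $w=\tilde w$ on $[0,T]$, and Lemma \ref{fact} applies. Finally, $\mu$ is adapted to $W^0$. \qed

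Let $\mathcal C$ be the class of functions $\Phi(x,\int K(x,z)\mu(\mathrm dz))$, where $\Phi$ is smooth and $K$ is smooth and vector-valued, with bounded derivatives of every positive order. This class is stable under smooth compositions and under the commuting derivations $\partial_i$ and $D_i$.

\begin{thm}\label{Tpass}
Let Assumption \ref{A1} hold with $g^0=I$ and $g=\sigma I$, where $0<\sigma\in\mathcal C$. Suppose that for every $(x,\mu)$ and every $e\in\R^d\setminus\{0\}$,
\begin{equation}\label{type}
\partial^\alpha D^\beta(e\cdot D\sigma)(x,\mu)\ne0\quad\text{for some multi-indices }\alpha,\beta .
\end{equation}
Then $\F^X_t=\F_t$ for all $t$ and every admissible control. In particular, every admissible control is state-only.
\end{thm}
If $(x,y)\mapsto\sigma(x,T_y\mu)$ is real-analytic for each $\mu$, then \eqref{type} says that none of these functions is constant along a direction of $y$. The second function in \eqref{examples} qualifies, however small $\eta$ is.

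\medskip\noindent
{\bf Proof.} Apply the It\^o formula to $K(X,X_1)$, where $X_1$ is a conditionally independent copy of $X$ given $W^0$, and average over the copy. It follows that, for $F\in\mathcal C$, the process $F(X,\mu)$ is a continuous semimartingale with martingale part
\[
\int\sigma\,\partial F\cdot\mathrm dW+\int(\partial F+DF)\cdot\mathrm dW^0 .
\]
Put $c=(1+\sigma^2)^{-1}$, $H_i=\partial_i+cD_i$ and $Q(F,G)=DF\cdot DG$. The covariation density of $F(X,\mu)$ and $G(X,\mu)$ is then
\begin{equation}\label{gam}
\Gamma(F,G)=c^{-1}\sum_iH_iF\,H_iG+(1-c)Q(F,G).
\end{equation}
Both $c$ and $\sigma$ are observed, because $F_0=d/c$. If $F,G\in\mathcal C$ are observed, then so are $\Gamma(F,G)$, $H_iF=c\,\Gamma(x_i,F)$ and, by \eqref{gam}, $Q(F,G)$.

Almost surely, the open set of times at which $Dc(X,\mu)\ne0$ is dense. Indeed, if $F(X,\mu)$ vanishes on an interval, then so does $\Gamma(F,F)$, and hence so do $\partial F$ and $DF$. If $D\sigma$ vanished on an interval, all its derivatives would therefore vanish there, contrary to \eqref{type}. Since $|Dc|^2=Q(c,c)$ is observed, division and left limits show that $G\in\mathcal C$ is observed whenever $|Dc|^2G$ is.

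The commutation rule $D_jH_i=H_iD_j+(D_jc)D_i$ gives
\[
Q(H_iF,c)+Q(F,H_ic)-H_iQ(F,c)=|Dc|^2D_iF+Q(F,c)D_ic .
\]
For observed $F\in\mathcal C$ the left side is observed. Taking $F=c$ shows that $D_ic$ is observed. The identity then shows that $D_iF$ is observed, and so is $\partial_iF=H_iF-cD_iF$. Hence all $\partial^\alpha D^\beta\sigma$ are observed. By \eqref{type} and Lemma \ref{track}, $W^0$ and $\mu$ are adapted to $(\F^X_t)$.

Suppose that $\F^X_t=\F_t$ for $t\le k\tau$, which is true for $k=0$. Then $U$ is adapted to $(\F^X_t)$ up to time $(k+1)\tau$. By \eqref{sys}, so is $M=\int\sigma\dd W$, and hence so is $W=\int\sigma^{-1}\dd M$. Induction completes the proof. \qed

We end this section with the predictor used below. Let $f(X,\mu)=AX+\bar Am$, and put $Z_1=X-m$, $Z_2=m$, $A_1=A$ and $A_2=A+\bar A$. Then
\[
\mathrm dZ_i=(A_iZ_i+u_i)\dd t+\mathrm dM_i,
\]
where $u_2=\E^1u$, $u_1=u-u_2$, $M_2=\int\E^1g^0\dd W^0$ and $M_1=\int g\dd W+\int g^0\dd W^0-M_2$. For every admissible control, variation of constants gives
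\begin{equation}\label{orth}
Z_i(t)=\hat Z_i(t)+\int_{(t-\tau)^+}^te^{A_i(t-s)}\dd M_i(s),\qquad\hat Z_i(t)=\E[Z_i(t)\,|\,\F_{t-\tau}].
\end{equation}

\begin{lem}\label{pred}
Let Assumption \ref{A1} hold with this linear drift, and let $h>0$. Let $\chi$ be continuous, equal to $1$ on $[0,\tau]$, affine on $[\tau,\tau+h]$ and zero afterwards. There is a feedback $\kappa_h$, using only $X$ and $m$, such that for $u=\kappa_h$ and for $u=\kappa_h+\pi$,
\[
Z_i(t)=\int_0^t\chi(t-s)e^{A_i(t-s)}\dd M_i(s)+r_i(t),
\]
where $\|r_i(t)\|_2$ is bounded and decays faster than every exponential.
\end{lem}
{\bf Proof.} Put $\kappa_h=v_1+v_2$, where
\begin{align*}
N_i(t)&=Z_i(t)-Z_i(0)-\int_0^t(A_iZ_i+v_i)\dd s,\\
v_i(t)&=\dot\chi(t)e^{A_it}Z_i(0)+\int_0^t\dot\chi(t-s)e^{A_i(t-s)}\dd N_i(s).
\end{align*}
Since $\dot\chi=0$ on $[0,\tau)$, these formulas are recursive. Integration by parts shows that $v_i(t)$ is a bounded linear functional of $Z_i$ up to time $t-\tau$. Thus $\E^1v_1=0$ and $\E^1v_2=v_2$. For $u=\kappa_h+\pi$ we get $N_i=M_i+\int\pi_i\dd s$, with $\pi_2=\E^1\pi$ and $\pi_1=\pi-\pi_2$. For $u=\kappa_h$ we get $N_i=M_i$. Variation of constants and the Fubini theorem give
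\[
Z_i(t)=\chi(t)e^{A_it}Z_i(0)+\int_0^t\chi(t-s)e^{A_i(t-s)}\dd N_i(s).
\]
Now use \eqref{small}. \qed

\section{Boundedness control}
Let $q(t)$ be the variance of $\mu(t)$ and consider the scalar system
\begin{equation}\label{ex}
\mathrm dX(t)=(b\,m(t)+u(t))\dd t+S(m(t),q(t))\dd W_t+\mathrm dW^0_t,\qquad X(0)=0 .
\end{equation}
Here $b\ne0$, the function $S:\R^2\to[1,2]$ is real-analytic, and Assumption \ref{A1} holds. Let $\theta^*$ be the infimum of those $\theta\ge\tau$ for which some state-only control makes $\mu(t-\theta)$ $\F^X_{t-\tau}$-measurable for all $t$. This is the least lag at which the controller can know the law.

\begin{thm}\label{Ttri}
For system \eqref{ex},
\[
\theta^*=\begin{cases}\tau&\text{if $S$ depends on $m$},\\2\tau&\text{if $S$ is a nonconstant function of $q$ alone},\\\infty&\text{if $S$ is constant}.\end{cases}
\]
\end{thm}
The function $S=(3+\tanh q)/2$ satisfies Assumption \ref{A2}, so the lag in Theorem \ref{Tpoll} cannot be shortened.

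\medskip\noindent
{\bf Proof.} \emph{Upper bounds.} Let $u=\kappa+\pi$ for any feedback $\kappa$. A smooth function $\Phi(m,q)$ has functional derivative $\Phi_mz+\Phi_q(z^2-2mz)$, so
\[
R_1^\Phi(t,y)=\Phi_m\,y+\Phi_q\,y^2 .
\]
By Lemma \ref{resp} and continuity in $t$, $\Phi_m$ and $\Phi_q$ are observed whenever $\Phi$ is. Hence $S=\sqrt{F_0-1}$ and all its partial derivatives are observed.

If $S_m\not\equiv0$, analyticity shows that at each point some partial derivative of $S_m$, possibly of order zero, is nonzero. Since $D\Phi=\Phi_m$, Lemma \ref{track} shows that $\mu$ is adapted to $(\F^X_t)$. If $S=S(q)$ is nonconstant, then at each $q$ we have $S^{(k+1)}(q)\neq0$ for some $k\ge0$. The functional derivative of $S^{(k)}$ is then a nonconstant polynomial, and Theorem \ref{Tpoll} applies. Taking $\kappa=0$ gives both upper bounds.

\emph{Lower bound for $S=S(q)$.} Fix an admissible control and $t_0\ge0$. For $t\in[t_0,t_0+\tau]$, the variable $V(t)=Z_1(t_0)+\int_{t_0}^tu_1\dd s$ is $\F_{t_0}$-measurable, and
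\[
q(t)=\E^1V(t)^2+\int_{t_0}^tS(q(s))^2\dd s .
\]
This equation has a unique solution, so $q(t)$ is $\F_{t_0}$-measurable on that interval. There $X(t)$ is the sum of an $\F_{t_0}$-measurable variable and
\[
O(t)=\int_{t_0}^tS(q(s))\dd W_s+\int_{t_0}^te^{b(t-s)}\dd W^0_s .
\]
Put
\[
\Lambda=W^0_{t_0+\tau}-W^0_{t_0}-\int_{t_0}^{t_0+\tau}\frac{e^{b(s-t_0)}}{S(q(s))}\dd W_s .
\]
Given $\F_{t_0}$, the pair $(\Lambda,O)$ is centred Gaussian, and $\Lambda$ is uncorrelated with each $O(t)$. Therefore
\begin{equation}\label{hidden}
\E[\Lambda\,|\,\F^X_{t_0+\tau}]=0 .
\end{equation}
On the other hand, $\E[\Lambda\,m(t_0+r)]=\int_0^re^{bs}\dd s>0$ for $0<r\le\tau$. So $m(t_0+r)$ is not $\F^X_{t_0+\tau}$-measurable, and $\theta^*\ge2\tau$.

\emph{Lower bound for constant $S$.} Let $u$ be state-only and put $Y=X-U=b\int m\dd s+SW+W^0$. By induction over intervals of length $\tau$, $\F^X_T$ is generated by $\xi$ and $Y|_{[0,T]}$. Suppose that $m(\tau)$ is a function of these variables for some $T\geq\tau$, and let $\tilde w_t=w_t+t\wedge T$.

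By the Cameron--Martin theorem, for almost every $w$ this representation holds $\PP^1$-a.s.\ at both $w$ and $\tilde w$. By the same theorem, the two $\PP^1$-laws of $(\xi,Y|_{[0,T]})$ are equivalent. Hence $m(\tau)$ has the same value at $w$ and $\tilde w$. But the control on $[0,\tau]$ does not depend on $w$, so these values differ by $\int_0^\tau e^{bs}\dd s$. This contradiction gives $\theta^*=\infty$. \qed

The difference in information is visible in the mean-square bound. Put
\[
J=\inf_{u\text{ state-only}}\ \limsup_{t\to\infty}\E|X(t)|^2,\qquad J_*=\tau+\int_0^\tau e^{2bs}\dd s .
\]
By \eqref{orth} and Lemma \ref{pred}, $J_*$ is the optimal value over all admissible controls when $S\equiv1$.

\begin{thm}\label{Tbd}
For system \eqref{ex}, if $S$ depends on $m$, then
\[
J_*\le J\le J_*+\tau(\sup S^2-1).
\]
If $S$ does not depend on $m$, then
\[
J\ge J_*+\frac{b^2\big(\int_0^\tau se^{bs}\dd s\big)^2}{(1+|b|\tau)^2J_*}.
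\]
\end{thm}
Thus, for $S=1+\eta\sin^2m$, the optimal state-only bound is discontinuous at $\eta=0$. No dependence on the variance alone closes the gap.

\medskip\noindent
{\bf Proof.} Put $\hat X=\hat Z_1+\hat Z_2$ and $\hat m=\hat Z_2=\E^1\hat X$. Since $S\ge1$, \eqref{orth} gives
\begin{equation}\label{floor}
\E|X(t)|^2\ge J_*+\|\hat X(t)\|_2^2,\qquad t\ge\tau .
\end{equation}
If $S$ depends on $m$, the preceding proof shows that $\kappa_h+\pi$ is state-only. The upper bound follows from Lemma \ref{pred} as $h\downarrow0$.

Now let $S=S(q)$, let $u$ be state-only, and put $t_1=t_0+\tau$. The variable $X(t_1)+U(t_1+\tau)-U(t_1)$ is $\F^X_{t_1}$-measurable. Integrate \eqref{ex} over $[t_1,t_1+\tau]$, multiply by $\Lambda$, and use \eqref{hidden} and \eqref{orth}. This yields
\begin{align*}
\E[\Lambda\hat X(t_1+\tau)]&=b\int_0^\tau\E[\Lambda\,m(t_1+r)]\dd r\\
&=b\int_0^\tau\Big(\E[\Lambda\,\hat m(t_1+r)]+\int_r^\tau e^{bs}\dd s\Big)\dd r .
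\end{align*}
Since $\E\Lambda^2\le J_*$ and $\|\hat m\|_2\le\|\hat X\|_2$, we obtain
\[
|b|\int_0^\tau se^{bs}\dd s\le(1+|b|\tau)\sqrt{J_*}\,\sup_{t\ge t_1}\|\hat X(t)\|_2 .
\]
Let $t_0\to\infty$ and apply \eqref{floor}. \qed

\section{Stabilization}
We first remove the law from a given nonlinear controller. Let $k:\R^d\times\mathcal P_2\to\R^d$ be Lipschitz, let $\tau_1\ge\tau$ and $\tau_2\ge2\tau$, and put
\[
\kappa(t)=k(X(t-\tau_1),\mu(t-\tau_2)),\qquad[X]_t=\Big\|\sup_{t-(\tau_1\vee\tau_2)\le s\le t}|X(s)|\Big\|_2 .
\]

\begin{thm}\label{Tnl}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that there are $C_1\ge1$, $C_0\ge0$ and $\gamma>0$ such that the solutions with $u=\kappa$ satisfy
\[
[X]_t\le C_1e^{-\gamma(t-t_0)}[X]_{t_0}+C_0,\qquad t\ge t_0,
\]
for every starting time $t_0\geq0$ and every continuous $\F_{t_0}$-measurable initial segment with $[X]_{t_0}<\infty$. Then $u=\kappa+\pi$ is state-only and gives $\sup_t\E|X(t)|^2<\infty$. If $C_0=0$, it gives
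\[
\limsup_{t\to\infty}\frac1t\log\E|X(t)|^2\le-2\gamma .
\]
\end{thm}
{\bf Proof.} The control is state-only by Theorem \ref{Tpoll}. Choose $T$ with $C_1e^{-\gamma T}<1$. On $[jT,(j+1)T]$, compare $X$ with the solution that starts from the same segment but has no polling signal. The Burkholder--Davis--Gundy and Gronwall inequalities give, for $t$ in this interval,
\[
[X]_t\le C_1e^{-\gamma(t-jT)}[X]_{jT}+C_0+C_T\Big\|\int_{jT}^\infty|\pi|\dd s\Big\|_2 ,
\]
where $C_T$ does not depend on $j$. Iteration and \eqref{small} prove boundedness. If $C_0=0$, they give $\limsup_t t^{-1}\log[X]_t\le-\gamma+T^{-1}\log C_1$. Let $T\to\infty$. \qed

Next consider the linear system
\begin{equation}\label{lin}
\mathrm dX=(AX+\bar Am+u)\dd t+\sum_{j=1}^d(B_jX+\bar B_jm)\dd W_j+\sum_{j=1}^d(G_jX+\bar G_jm)\dd W^0_j .
\end{equation}
On symmetric matrices define
\begin{gather*}
\Pi_1(P)=\sum_j(B_jPB_j'+G_jPG_j'),\qquad\Pi_2(P)=\sum_j(G_j+\bar G_j)P(G_j+\bar G_j)',\\
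\mathcal K_i^\tau(P)=\int_0^\tau e^{A_is}\Pi_i(P)e^{A_i's}\dd s,\qquad i=1,2 .
\end{gather*}
Let $\rho_i(\tau)$ be the spectral radius of the order-preserving map $\mathcal K_i^\tau$.

\begin{thm}\label{Tlin}
Suppose that $\Sigma=\sum_j(\bar B_j'\bar B_j+\bar G_j'\bar G_j)$ is invertible.
\begin{itemize}
\item[(i)] If $\rho_1(\tau)\vee\rho_2(\tau)<1$, then for small $h$ and every initial law the control $\kappa_h+\pi$ is state-only and gives $\limsup_{t\to\infty}t^{-1}\log\E|X(t)|^2<0$.
\item[(ii)] If $\rho_1(\tau)\vee\rho_2(\tau)\ge1$, there is an initial law for which every admissible control gives $\int_0^\infty\E|X(t)|^2\dd t=\infty$.
\end{itemize}
\end{thm}
{\bf Proof.} Put $P_i(t)=\E[Z_i(t)Z_i(t)']$. Since $\E[Z_1Z_2']=0$, the expected covariation density of $M_i$ is $V_i$, where
\[
V_2=\Pi_2(P_2),\qquad V_1=\Pi_1(P_1)+\sum_j(B_j+\bar B_j)P_2(B_j+\bar B_j)' .
\]

(i) The function $F_0$ is a quadratic form in $(x,m)$, with functional derivative $z\cdot\nabla_mF_0$. Hence
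\[
R_1^{F_0}(t,y)=2y'\Big(\Sigma\,m(t)+\sum_j(\bar B_j'B_j+\bar G_j'G_j)X(t)\Big).
\]
By Lemma \ref{resp} and continuity, $m$ is adapted to $(\F^X_t)$. So $\kappa_h+\pi$ is state-only.

Choose $h,\gamma>0$ so small that $a=(1+\gamma)e^{\gamma(\tau+h)}$ satisfies $a\rho_i(\tau+h)<1$ for $i=1,2$. Lemma \ref{pred} and the Young inequality give
\begin{equation}\label{vol}
P_i(t)\preceq(1+\gamma)\int_{(t-\tau-h)^+}^te^{A_i(t-s)}V_i(s)e^{A_i'(t-s)}\dd s+Ce^{-2\gamma t}I .
\end{equation}
Put $Q_i(T)=\int_0^Te^{\gamma t}P_i(t)\dd t$. Then $Q_2(T)\preceq a\mathcal K_2^{\tau+h}(Q_2(T))+CI$. Iterating this inequality bounds $Q_2(T)$ uniformly in $T$. The same argument then bounds $Q_1(T)$. Inserting these bounds in \eqref{vol} gives $P_i(t)\preceq Ce^{-\gamma t}I$.

(ii) Suppose that each of the $d$ initial laws $N(e_k,I)$, where $(e_k)$ is the standard basis, has an admissible control with a finite integral. Let $Q_i$ and $\hat Q_i$ be the sums over $k$ of $\int_0^\infty P_i\dd t$ and $\int_0^\infty\E[\hat Z_i\hat Z_i']\dd t$. The two terms in \eqref{orth} are orthogonal, so
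\[
Q_i\succeq\mathcal K_i^\tau(Q_i)+\hat Q_i .
\]
The matrix $\hat Q_i$ is positive definite, because $\hat Z_i(t)\to Z_i(0)$ in mean square as $t\downarrow0$. Hence $Q_i$ is positive definite and $\mathcal K_i^\tau(Q_i)\preceq\beta Q_i$ for some $\beta<1$. Since $\mathcal K^\tau_i$ preserves order, $\rho_i(\tau)\le\beta$ for $i=1,2$, a contradiction. \qed

\begin{expl}\rm
The example of \cite{CLY}, with a general control, is
\[
\mathrm dX=(3X+m+u)\dd t+(X+m)\dd W+(X+m)\dd W^0,\qquad X(0)=1 .
\]
Here $\rho_1(\tau)=(e^{6\tau}-1)/3$ and $\rho_2(\tau)=(e^{8\tau}-1)/2$. Since $m(0)\ne0$, the proof of (ii) shows that $\rho_2(\tau)<1$ is necessary for this initial value too. A state-only control giving exponential decay in mean square therefore exists if and only if
\[
\tau<\tfrac18\log3\approx0.1373 .
\]

No pulses or coins are needed in this example. Under any admissible control the particle reads $p_1=\frac12\frac{\mathrm d}{\mathrm dt}\langle X\rangle=(X+m)^2$. The martingale part of $m$ is $\int2m\dd W^0$, so it also reads
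\[
p_2=\frac{\mathrm d}{\mathrm dt}\langle X,p_1\rangle=4p_1(X+2m).
\]
Thus $m=p_2/(8p_1)-X/2$ when $p_1\ne0$, and $m=-X$ otherwise. So $\kappa_h$ itself is state-only, and \eqref{vol} applies to it.
\end{expl}

\section{Conclusions}
Under Assumptions \ref{A1} and \ref{A2}, a state-only controller with lag $\tau$ can learn the conditional law with lag $2\tau$, and in general no sooner. In the isotropic class of Theorem \ref{Tpass} it loses no information, and in the linear class of Theorem \ref{Tlin} it loses no delay margin.

These are statements about ideal information. They use exact observation of the continuous path, and the polling signal is small in displacement but not in energy. The complete classification is proved only for the family \eqref{ex}. We do not know whether the non-oscillation condition in Theorem \ref{Tpoll} can be replaced by nonconstancy of the functional derivative.

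\end{document}
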